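# Online Learning with Feedback Graphs and Many Awake Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online learning with $K$ sleeping experts and feedback graphs when the losses may depend on the awake set. Cortes et al. (2019) bound the generalized sleeping regret in this scenario by an average of clique-cover terms, one for each awake set. We first show that this average must be replaced by a sum, which can have exponentially many terms, and that no algorithm treating the awake sets separately avoids a dependence on their number. Our main result is an algorithm that, under the same stochastic assumptions, keeps the corrected logarithmic guarantee and also satisfies an instance-dependent oracle inequality that removes this dependence. In particular, if some ranking of the experts is optimal on all but $s$ awake sets, its regret is $\widetilde O(\sqrt{\alpha T(K+s)})$, where $\alpha$ bounds the average independence number. The algorithm knows neither the ranking nor $s$, and the dependence on $s$ is optimal up to logarithmic factors. We apply these results to online learning with abstention.

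## 1. Introduction

In many sequential decision problems, both the actions a learner may take and the losses it may observe are restricted. Feedback graphs (Mannor & Shamir, 2011) describe which losses an action reveals. Sleeping experts (Kleinberg et al., 2008) describe which actions are available. Cortes et al. (2019) combined the two models and allowed the losses to depend on the set of awake experts. Their benchmark selects the best expert conditionally on each awake set. Their main theorem (Theorem 3 there) bounds the regret of UCB-SLG, which runs the UCB-N algorithm of Caron et al. (2012) separately on each awake set.

For a single awake set, much more is known. Cohen et al. (2016), Lykouris et al. (2020) and Mehta (2023) give bounds in terms of independent sets. Buccapatnam et al. (2014), Wu et al. (2015) and Marinov et al. (2022) give bounds in terms of covering linear programs. Any of these algorithms can be substituted for UCB-N. However, the number $p$ of awake sets can be exponential in $K$, and the resulting learner starts afresh on each of them. An advertiser, for example, would relearn which ad is best whenever an irrelevant ad became unavailable.

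One could instead pool the data and learn a single ranking, but this incurs linear regret if the ranking is wrong on some awake sets. Choosing between the two approaches is a model selection problem. The general method of Marinov & Zimmert (2021) applies to rankings with $s$ exceptional awake sets. When tuned for $s=0$, its bound grows linearly in $s$, and it gives no logarithmic guarantee. They also prove that a square-root dependence on the complexity is impossible for general nested policy classes.

In this work, we show that the choice can be made at almost no cost. Our algorithm, AUDIT-SLG, has two simultaneous guarantees. The first is a logarithmic bound that, for $T\ge K$, implies the corrected bound for UCB-SLG. The second competes with the best way, for the instance at hand, of trading the errors of a ranking against the cost of correcting them. There are instances on which every algorithm that treats awake sets separately has linear regret, while AUDIT-SLG has regret $\widetilde O(\sqrt T)$.

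Several ingredients come from earlier work. We use phased elimination on graphs, as in Cohen et al. (2016), and Exp4 (Auer et al., 2002) with implicit exploration (Kocák et al., 2014; Neu, 2015). Random checks at many scales were used by Auer et al. (2019) to adapt to an unknown number of changes in time. Foster et al. (2019) estimate the benefit of a larger class before paying to learn it. Limiting losses relative to a reference policy appears in conservative bandits (Wu et al., 2016) and in Lu & Zhang (2026). Adaptation to outlier tasks was studied offline by Duan & Wang (2022). Our contribution is to measure the current policy's regret on random subsets of the awake sets, and to let that measurement and the losses actually incurred control exploration.

Section 2 fixes the notation. Section 3 shows the limits of separate learning, already for independent losses. Section 4 presents our algorithm, its guarantees and lower bounds. Section 5 treats abstention. All proofs are in the appendix.

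## 2. Preliminaries

There are $K\ge2$ experts and $T\ge2$ rounds. The possible awake sets are nonempty sets $\mathtt A_1,\dots,\mathtt A_p\subseteq[K]$. Each carries a fixed directed graph $G_k$ with all self-loops, whose edges we write as $j\to i$.

At round $t$, a pair $(k_t,\ell_t)\in[p]\times[0,1]^K$ is drawn i.i.d. from an arbitrary joint distribution. The learner sees $\mathtt A_{k_t}$ and $G_{k_t}$, selects $I_t\in\mathtt A_{k_t}$, and observes $\ell_{t,i}$ whenever $I_t\to i$. These are the assumptions of Theorem 3 of Cortes et al. (2019). Let
$$p_k=\mathbb P[k_t=k]>0,\qquad \nu_{k,i}=\mathbb E[\ell_{t,i}\mid k_t=k],\qquad \Delta_{k,i}=\nu_{k,i}-\min_{j\in\mathtt A_k}\nu_{k,j}.$$
Their *generalized sleeping regret* is $R_T=\mathbb E\big[\sum_{t\le T}\Delta_{k_t,I_t}\big]$.

A *policy* $\pi$ assigns to each $k$ a distribution $\pi(\cdot|k)$ on $\mathtt A_k$. We write $\Delta_k(\pi)=\sum_i\pi(i|k)\Delta_{k,i}$. A ranking of the experts defines the policy that plays the highest-ranked awake expert.

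Let $\alpha_k(S)$ be the independence number of the subgraph of $G_k$ induced by $S$, ignoring orientations. Set $\alpha_k=\alpha_k(\mathtt A_k)$ and $\bar\alpha=\sum_kp_k\alpha_k$. We measure the cost of learning awake set $k$ to accuracy $1/u$ by
$$\Lambda_k(u)=\sum_{r\ge0:\ 2^r\le u}2^r\,\alpha_k\big(\{i:0<\Delta_{k,i}\le2^{-r}\}\big),\qquad \Lambda_k=\Lambda_k(\infty).$$
The quantity used by Cortes et al. is
$$\kappa_k=\min_{\mathcal C}\sum_{U\in\mathcal C}\frac{\max_{i\in U}\Delta_{k,i}}{\min_{i\in U}\Delta_{k,i}^2},$$
where $\mathcal C$ ranges over the coverings of the suboptimal experts of $\mathtt A_k$ by cliques. An independent set meets each clique at most once, so summing geometric series gives
$$\Lambda_k(u)\le2\alpha_ku,\qquad \Lambda_k\le2\min_{\mathcal C}\sum_{U\in\mathcal C}\frac1{\min_{i\in U}\Delta_{k,i}}\le2\kappa_k.\tag{1}$$

Throughout, $L=20\log(KT)$. The notations $O$ and $\Omega$ hide only universal constants, and $\widetilde O$ also hides powers of $L$.

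## 3. Independent losses and awake sets

Call an algorithm *separable* if the distribution of $I_t$ depends only on the sequence of awake sets so far and on the actions and observations of earlier rounds with the same awake set. UCB-SLG is separable. So is any algorithm obtained by running one copy of a feedback graph algorithm per awake set.

Our lower bounds use a family $\mathcal F(\alpha,p)$ with $\alpha\ge2$. There are $\alpha$ *core* experts, including expert 1, and $\lceil\log_2p\rceil$ *marker* experts whose loss is always 1. The $p$ awake sets are equally likely, and each consists of the core and a different set of markers. Besides the self-loops, there is an edge from every awake expert to every awake marker. Thus $\alpha_k=\alpha$ for all $k$.

**Theorem 1** *For every separable algorithm and all $\alpha,p,T$, there is an instance in $\mathcal F(\alpha,p)$, with losses independent of the awake sets, on which*
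$$R_T=\Omega\big(\min\{T,\sqrt{\alpha pT}\}\big).$$
*If $\alpha p\ge T$, all positive gaps of this instance are at least $1/4$.*

Theorem 3 of Cortes et al. (2019) states the bound $O(\log T\sum_kp_k\kappa_k)$, and its proof has an additive term of at most $4K$. For $\alpha=2$ and $p=T$, both terms are $O(\log T)$ on the instance of Theorem 1, whereas the regret is $\Omega(T)$. The stated bound therefore cannot hold with a constant independent of $p$.

The difficulty lies in one step of the proof. A sum over $t$ of expectations conditioned on $\{k_t=k\}$ is bounded by a pathwise count. Since the conditioning event changes with $t$, that count must be divided by $p_k$. The corrected leading term is
$$O\Big(\log T\sum_{k=1}^p\kappa_k\Big).\tag{2}$$
By Theorem 1, better algorithms for a single graph cannot remove the resulting dependence on $p$.

## 4. Dependent losses and awake sets

We now return to the general setting. Our algorithm takes as input $T$, a number $a\in[\bar\alpha,K]$, and a finite nonempty class $\Pi$ of policies, such as the class of all rankings. Nothing is assumed about the quality of $\Pi$. For a sufficiently large universal constant $c_0$, define
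$$d=L+\log|\Pi|,\qquad h(n)=\sqrt{adn},\qquad b(n)=c_0Lh(n),\qquad \gamma(n)=\sqrt{d/(an)}.$$
In any round, $P_i$ denotes the probability of observing expert $i$ under the distribution played. We use the implicit exploration estimates $\widehat\ell_i=\ell_i\,\mathbb I\{I\to i\}/(P_i+\gamma)$.

### 4.1. Elimination on one awake set

Each awake set has its own elimination routine, which advances only when the main algorithm asks it for a *step*. It samples according to the following lemma, a variant of the bound of Harutyunyan et al. (2018) on fractional domination. We write $z(S)=\sum_{i\in S}z_i$.

**Lemma 1** *For every nonempty $V\subseteq\mathtt A_k$, there is $z\in[0,1]^V$ such that $\sum_{j\in V:\,j\to i}z_j\ge1$ for all $i\in V$, and $z(S)\le2\alpha_k(S)$ for all $S\subseteq V$.*

> **ALGORITHM 1: ELIM, for the awake set $\mathtt A_k$.**
>
> **Init:** the set of survivors is $V=\mathtt A_k$.
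>
> **for** phase $r=1,2,\dots$ **do**
> 1. Choose $z$ as in Lemma 1.
> 2. For the next $\lceil3L4^rz(V)\rceil$ steps, play $I\sim z/z(V)$.
> 3. For $i\in V$, let $\widehat\nu_i$ be the average of $\ell_i\mathbb I\{I\to i\}/P_i$ over these steps.
> 4. Remove from $V$ every $i$ with $\widehat\nu_i>\min_{j\in V}\widehat\nu_j+3\cdot2^{-r}$.

Let $r_k$ be the current phase of routine $k$, and $M_k$ the number of steps it has taken. We derive two kinds of policies from the routines.

- The *projection* $\bar\pi$ of a policy $\pi$ moves all mass on eliminated experts to the survivor of smallest index.
- The policy $\beta$ plays on $\mathtt A_k$ the average of the distributions used in the steps numbered $v\in(M_k/2,M_k]$. It is uniform if $M_k=0$.

### 4.2. The AUDIT-SLG algorithm

The algorithm begins by running the routines in every round. It leaves this stage only after certifying that separate learning has already been expensive, which protects the logarithmic bound.

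It then works in epochs, maintaining a policy $\pi_m$ and an estimate $B_m$ of the regret of the preceding policy. In each epoch, it splits the awake sets at random into strata of geometrically decreasing probability. Every stratum receives the same basic exploration budget, plus a share of $B_m$. Small strata can thus be explored in depth, and the improvement found there is extrapolated to give $B_{m+1}$.

Let $J=\lceil\log_2T\rceil+1$. Set $q_j=2^{-j}$ for $j<J$ and $q_J=2^{-(J-1)}$, so that $\sum_jq_j=1$ and $q_J\le1/T$.

> **ALGORITHM 2: AUDIT-SLG.**
>
> **Stage 1.** In every round, take a step of the routine of the current awake set. For $\pi\in\Pi$ and $\sigma\in[T]$, maintain, with $\gamma=\gamma(T)$,
> $$H_t(\pi,\sigma)=\sum_{u\le t}\chi_u^\sigma\big(\ell_{u,I_u}-\langle\bar\pi(\cdot|k_u),\widehat\ell_u\rangle\big).$$
> Here $\chi_u^\sigma=\mathbb I\{v2^{-r}<\sigma\}$ if round $u$ is step $v$ of its routine and lies in phase $r$. The projection is taken at the start of round $u$. End the stage as soon as some $H_t(\pi,\sigma)\ge2Lb(T)$.
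>
> **Stage 2.** Restart all routines, once. Let $\pi_0$ be any policy and $B_0=0$.
>
> **for** epoch $m=0,1,\dots$, with $n=2^m$, $b=b(n)$ and $\gamma=\gamma(n)$, **do**
> 1. *Stratify.* Independently place each $k$ in stratum $Q_j$ with probability $q_j$. Set $D_j=Lb+q_jB_m$.
> 2. *Reference block ($n$ rounds).* Play $\pi_m$. Let $Y_j(t)$ be the loss incurred on awake sets of $Q_j$ in the first $t$ rounds of the block. Define $Y'_j(t)$ and $Y''_j(t)$ in the same way for the next two blocks.
> 3. *Audit block ($n$ rounds).* Define
> $$Z_j(t)=\max_{0\le u\le t}\big(Y'_j(u)-Y_j(u)\big),\qquad\theta_j(t)=T^{Z_j(t)/D_j-2}.$$
> Suppose round $t$ is the $v$-th visit of this block to $k\in Q_j$. Take a step of routine $k$ if $v2^{-r_k}\ge\theta_j(t-1)$, and otherwise play $\pi_m$. Let $N_k$ be the total number of visits to $k$ in this block.
> 4. *Candidates.* For $\pi\in\Pi$ and $\sigma\in\{0,\dots,n\}$, let $e_{\pi,\sigma}$ equal $\bar\beta$ on the sets with $N_k2^{-r_k}\ge\sigma$, and $\bar\pi$ elsewhere. Let $\mathcal E$ consist of these policies and $\bar\pi_m$.
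> 5. *Learning block ($n$ rounds).* On stratum $Q_j$, play the mixture of $\mathcal E$ with weights proportional to $\exp(-\gamma\sum_u\langle e(\cdot|k_u),\widehat\ell_u\rangle)$. The sum is over the earlier rounds of this block with $k_u\in Q_j$.
> 6. *Update.* On $Q_j$, let $\pi_{m+1}$ be the average of the mixtures held for $Q_j$ in the $n$ rounds of the learning block. Set
> $$B_{m+1}=\max_j\big(Y_j(n)-Y''_j(n)-2b\big)_+/q_j.$$

The stratum of an awake set can be drawn when it is first needed, so the awake sets need not be enumerated.

### 4.3. Regret guarantees

**Theorem 2** *Assume that the pairs $(k_t,\ell_t)$ are i.i.d. and that each awake set has a fixed directed feedback graph with self-loops. Then* AUDIT-SLG *satisfies*
$$R_T=O\Big(L\sum_{k=1}^p\Lambda_k\Big)\tag{a}$$
*and, simultaneously for every $\pi\in\Pi$ and every $\tau\ge L$,*
$$R_T=O\Big(\sum_{k=1}^p\min\{Tp_k\Delta_k(\pi),\,L\tau\}+L^3\sum_{k=1}^p\Lambda_k\Big(\frac{Tp_k}{\tau}\Big)+L^3\sqrt{adT}\Big).\tag{b}$$

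By (1), bound (a) implies (2) when $T\ge K$, including when optimal experts are tied. For one undirected graph, bounds of this form follow from the layering argument of Lykouris et al. (2020); see also Mehta (2023). What is new is (b), and that a single algorithm achieves both.

The second sum in (b) is the cost of exploring each awake set just enough to find errors that would cost more than about $\tau$. An awake set with $Tp_k<\tau$ contributes nothing to it. The first sum is the cost of the errors of $\pi$ that remain. The algorithm competes with the best pair $(\pi,\tau)$ without knowing it.

**Corollary 1** *For every $\pi\in\Pi$ and every $S\subseteq[p]$,*
$$R_T=O\Big(T\sum_{k\notin S}p_k\Delta_k(\pi)+L^2\sqrt{a|S|T}+L^3\sqrt{adT}\Big).$$
*In particular, if $\Pi$ is the class of rankings and some ranking is optimal on all but $s$ awake sets, then $R_T=\widetilde O(\sqrt{aT(K+s)})$.*

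This bound does not involve $p$. With $a=\bar\alpha$, each graph enters only with the weight $p_k$ of its awake set. Independent losses have $s=0$. On the instances of Theorem 1 with $\alpha=2$ and $p=T$, the regret is therefore $\widetilde O(\sqrt T)$, against $\Omega(T)$ for separable algorithms.

Bound (b) can be polynomially smaller than both (a) and Corollary 1. Let $K=O(\log T)$. Suppose that half of the probability lies on $\sqrt T$ awake sets with constant gaps and arbitrary optimal experts. Suppose that the other half lies on sets of probability at most $1/T$ that follow a common ranking. Then (a) can be linear in $T$, and Corollary 1 gives $\widetilde O(T^{3/4})$, while (b) with $\tau=L$ gives $\widetilde O(\sqrt T)$.

The next lower bounds hold for all algorithms.

**Theorem 3** *Fix $\alpha\ge2$, $p$, $T$ and any algorithm.*

*(i) For every $s\in[p]$, there is an instance in $\mathcal F(\alpha,p)$ on which expert 1 is optimal on all but at most $s$ awake sets and $R_T=\Omega(\min\{sT/p,\sqrt{\alpha sT}\})$.*

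*(ii) Let $A\ge1$ and $T\ge44A\alpha p^2$. Suppose that $R_T\le A\alpha p$ on every instance in $\mathcal F(\alpha,p)$ whose positive gaps are at least $1/4$. Then $R_T\ge\frac29\alpha p$ on one such instance whose losses are independent of the awake sets.*

Take $a=\alpha$, and let $\Pi$ contain only the policy that plays expert 1. Part (i) then matches Corollary 1 up to logarithmic factors whenever $T\ge\alpha p^2/s$, even though the lower bound allows the algorithm to know $s$.

Any algorithm satisfying (a) meets the hypothesis of (ii) with $A=O(L)$. With the largest admissible $p$, its regret is $\Omega(\sqrt{\alpha T/L})$ on an instance where expert 1 is always optimal. Thus a term of order $\sqrt{aT}$, up to logarithms, is unavoidable in (b).

## 5. Online learning with abstention

In online learning with abstention (Cortes et al., 2018), each of $K$ experts either predicts or abstains on the current input. Abstaining has a fixed cost in $[0,1]$ and hides the label. Cortes et al. (2019) take the awake set to be the predicting experts together with an expert 0 that always abstains. A predicting expert observes every awake expert, so $\alpha_k=1$ for all $k$.

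Let $\Pi$ consist of the $K$ policies that play a given expert when it is awake and abstain otherwise. Let $s$ be the smallest number of awake sets on which one of these policies is suboptimal. Let $\delta_k$ be the smallest positive gap in $\mathtt A_k$, with $\delta_k=\infty$ if there is none. Since $\Lambda_k\le2/\delta_k$ and $d\le2L$, Theorem 2 and Corollary 1 with $a=1$ give the following.

**Corollary 2** *In online learning with abstention,* AUDIT-SLG *satisfies*
$$R_T=O\Big(\min\Big\{L\sum_{k=1}^p\frac1{\delta_k},\ L^{7/2}\sqrt{(1+s)T}\Big\}\Big).$$

The second bound holds however many regions the abstention functions create. Here the algorithm runs in time polynomial in $K$ and $T$. Indeed $|\Pi|=K$, and the vector of Lemma 1 can be taken to be the indicator of a predicting survivor, or of expert 0 if there is none.

## 6. Conclusion

We showed that a learner can compete with the best expert of every awake set without paying for each awake set separately, and without giving up a logarithmic guarantee. Some limitations remain. The algorithm needs $T$ and a bound on $\bar\alpha$, and it enumerates $\Pi$, which is expensive for rankings. We have not shown that the dependence on $K$ for rankings, or the powers of $L$, are optimal. Finally, for a fixed instance and $T\to\infty$, algorithms based on linear programs can have a smaller coefficient of $\log T$ than (a). Our gain over them arises when the awake sets are numerous.

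## A. ELIM

In the appendices, $C$ denotes a universal constant that may change from line to line. We begin with a graph inequality.

**Lemma 2** *Let $w\ge0$ be a vector on $\mathtt A_k$, and let $P_i=\sum_{j\to i}w_j$. If $P_i\le u$ for all $i\in S$, then $w(S)\le2\alpha_k(S)u$. If $w$ is a distribution, then for every $\gamma>0$,*
$$\sum_i\frac{w_i}{P_i+\gamma}\le1+2\alpha_k\log(1+1/\gamma).$$

*Proof.* The theorem of Motzkin & Straus (1965) states that, in a simple undirected graph with independence number $\alpha$, nonnegative weights satisfy
$$\sum_iw_i^2+2\sum_{\{i,j\}\in E}w_iw_j\ge\frac{(\sum_iw_i)^2}\alpha.$$
Applied to $S$ with orientations ignored, it gives $uw(S)\ge\sum_{i\in S}w_iP_i\ge w(S)^2/(2\alpha_k(S))$, which is the first claim. For the second,
$$\sum_i\frac{w_i}{P_i+\gamma}=\int_0^\infty\frac{w(\{i:P_i\le u\})}{(u+\gamma)^2}\,du\le\int_0^1\frac{2\alpha_k}{u+\gamma}\,du+1.\qquad\square$$

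*Proof.* [Lemma 1] By Brouwer's theorem, the continuous map
$$z_i\mapsto\Big(1-\sum_{j\in V\setminus\{i\}:\,j\to i}z_j\Big)_+$$
has a fixed point in $[0,1]^V$. At this point $\sum_{j\in V:\,j\to i}z_j\ge1$, with equality if $z_i>0$. Apply Lemma 2 with $u=1$ to the intersection of $S$ with the support of $z$. $\square$

We adopt two conventions for the analysis. First, if Stage 2 starts, we extend the game until epochs $0,\dots,\bar m=\lfloor\log_2T\rfloor$ are complete. They last between $T$ and $6T$ rounds, so this can only increase the regret.

Second, the decision to take a step is made before the loss is seen. We may therefore suppose that, in each stage, routine $k$ reads its losses and random choices from its own i.i.d. sequence, drawn in advance. Its entire trajectory is then defined, and is independent of the awake sets and the strata. The *cost* $g_k(v)$ of its step $v$ is the expected gap under the distribution used in that step.

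**Lemma 3** *With probability $1-O(1/T)$, the following hold in both stages, throughout the first $10T$ steps of every routine $k$ whose awake set occurs in the first $7T$ rounds or has $p_k\ge1/T$.*

*(E1) In phase $r$, every survivor has gap at most $10\cdot2^{-r}$. Moreover, $\Delta_k(\bar\pi)\le5\Delta_k(\pi)$ for every policy $\pi$.*

*(E2) For every $u$, the steps in phases with $2^r\le u$ have total cost at most $CL\Lambda_k(u)$.*

*(E3) The phase $r$ of step $v$ satisfies $2^{-r}\le\sqrt{11\alpha_kL/v}$. Any $N$ steps have total cost at most $C\sqrt{\alpha_kLN}$.*

*Proof.* In a phase, each survivor has $P_i\ge1/z(V)$, and $1\le z(V)\le2\alpha_k$. The terms averaged in $\widehat\nu_i$ have mean $\nu_{k,i}$, lie in $[0,z(V)]$, and have variance at most $z(V)$. Bernstein's inequality gives $|\widehat\nu_i-\nu_{k,i}|\le2^{-r}$ except with probability $2e^{-L}$. Condition on the sequence of awake sets, and take a union bound over two stages, at most $8T$ routines, at most $L$ phases and $K$ experts.

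On the resulting event, no optimal expert is removed. An expert removed after phase $r$ has gap greater than $2^{-r}$, and those that remain have gap at most $5\cdot2^{-r}$. This proves (E1).

Phase $r$ has at most $4L4^rz(V)$ steps. By Lemma 1 and (E1), its total cost is at most
$$80L2^r\alpha_k\big(\{i:0<\Delta_{k,i}\le10\cdot2^{-r}\}\big).$$
The gaps in this set are at most $2^{-(r-4)_+}$. Summing over $r$ proves (E2).

Finally, $v\le\sum_{r'\le r}8\alpha_kL4^{r'}\le11\alpha_kL4^r$. Hence $g_k(v)\le10\sqrt{11\alpha_kL/v}$, and (E3) follows. $\square$

## B. AUDIT-SLG

In this section, we prove Theorem 2 and Corollary 1. Fix $\pi\in\Pi$ and $\tau\ge L$. There are at most $L$ epochs and at most $L$ strata. In Sections B.1 and B.2, the constants $C$ do not depend on $c_0$, so we may choose $c_0$ large enough that each term $CLh$ is at most $b$.

Within epoch $m$, write $n=2^m$, $h=h(n)$ and $b=b_m=b(n)$. The quantities $r_k$ and $M_k$ refer to the end of the audit block. For a policy $e$, let $\rho(e,k)=np_k\Delta_k(e)$ and $\rho(e,Q)=\sum_{k\in Q}\rho(e,k)$. Define
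$$X_m=2^m\sum_kp_k\Delta_k(\pi_m),\qquad x_j=\rho(\pi_m,Q_j),\qquad y_j=\rho(\pi_{m+1},Q_j).$$
Thus $X_m=\sum_jx_j$ and $X_{m+1}=2\sum_jy_j$.

Consider the steps taken on $Q_j$ in the first $t$ rounds of the audit block. Let $W_j(t)$ be their total cost, and let $U_j(t)$ be the sum of $\Delta_{k_u}(\pi_m)$ over their rounds $u$. Both are nondecreasing in $t$. Set $\mathcal W_m=\sum_jW_j(n)$.

Call $k$ *frequent* if $np_k\ge8L$, and *rare* otherwise. Define
$$\phi_k=\min\{np_k\Delta_k(\pi),\tau\}+L^2\Lambda_k(np_k/\tau),$$
$$f_k=\begin{cases}\sum_{np_k/4<v\le10np_k}g_k(v)&\text{if $k$ is frequent,}\\ np_k\,\mathbb I\{\Lambda_k>0\}&\text{if $k$ is rare,}\end{cases}$$
where $g_k$ is the trajectory of Stage 2. Let $\Phi_m=\sum_k\phi_k$, $F_m=\sum_kf_k$ and $F=L\sum_k\Lambda_k$. The sequence $\Phi_m$ is nondecreasing.

### B.1. Concentration

**Lemma 4** *With probability $1-O(1/T)$, the following hold for all epochs, strata and times.*

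*(C1) Every frequent $k$ has $np_k/2\le N_k\le2np_k$ and $M_k\le10np_k$. Every rare $k$ has $N_k\le17L$. The bounds on $N_k$ also hold, with $n=T$, for the visits in the first $T$ rounds.*

*(C2) $|Y'_j(t)-Y_j(t)-W_j(t)+U_j(t)|\le b$ and $U_j(n)\le x_j+b$.*

*(C3) $|Y_j(n)-Y''_j(n)-x_j+y_j|\le b$.*

*(C4) $y_j\le\rho(e,Q_j)+b$ for every $e\in\mathcal E$.*

*(C5) In Stage 1, let $g_u$ be the cost of the step in round $u$. For all $\pi'\in\Pi$ and $\sigma\in[T]$,*
$$\Big|H_t(\pi',\sigma)-\sum_{u\le t}\chi_u^\sigma\big(g_u-\Delta_{k_u}(\bar\pi')\big)\Big|\le b(T).$$

*(C6) Let $w_k$ be any one of the five families $\phi_k$, $\phi_k/L$, $L\Lambda_k$, $f_k$ and $\rho(\pi_m,k)/2000$, and let $w'_k=\min\{w_k,h\}$. Then*
$$\tfrac12q_j\sum_kw'_k-Lh\le\sum_{k\in Q_j}w'_k\le2q_j\sum_kw'_k+Lh.$$

*Proof.* For (C1), there are at most $T$ frequent sets, and at most $5n$ rounds of Stage 2 have elapsed at the end of the audit block. The claims for frequent sets are Chernoff bounds, each failing with probability at most $e^{-L}$. For a rare set,
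$$\mathbb P[N_k>17L]\le\mathbb E\big[N_k\mathbb I\{N_k>17L\}\big]\le np_k\,\mathbb P[\mathrm{Bin}(n-1,p_k)\ge16L]\le np_ke^{-L}.$$
These probabilities sum to at most $ne^{-L}$.

For (C6), each family is independent of the strata of the epoch. Given the weights, $\xi=\sum_{k\in Q_j}w'_k/h$ is a sum of independent variables in $[0,1]$. Hence $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$ and $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. By Markov's inequality, each side of (C6) fails with probability at most $e^{-L}$.

For (C2)–(C5), we may assume $\gamma\le1$, since otherwise $h>n$ and the claims are trivial. Let $\mathbb E_u$ denote expectation given the history before $k_u$ is drawn. If $|\xi_u|\le1/\gamma$, then the inequality $e^x\le1+x+x^2$ on $[-1,1]$ and the maximal inequality for nonnegative supermartingales give, with probability at least $1-e^{-d}$ and for all $t$,
$$\sum_{u\le t}\xi_u\le\sum_{u\le t}\big(\mathbb E_u\xi_u+\gamma\mathbb E_u\xi_u^2\big)+d/\gamma.\tag{3}$$
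Note that $d/\gamma=\gamma an=h$. In particular, a martingale with $n$ increments bounded by 1 stays within $2h$ of zero, except with probability $2e^{-d}$.

Let $\lambda(e)=\sum_{k\in Q_j}p_k\langle e(\cdot|k),\nu_k\rangle$. Up to at most two such martingales each:

- $Y_j(t)$ equals $t\lambda(\pi_m)$;
- $Y'_j(t)$ equals $t\lambda(\pi_m)+W_j(t)-U_j(t)$;
- $Y''_j(n)$ equals $n\lambda(\pi_{m+1})$.

Also, $U_j(n)$ is at most the sum of $\mathbb I\{k_u\in Q_j\}\Delta_{k_u}(\pi_m)$ over the block, which equals $x_j$ up to one such martingale. This proves (C2) and (C3).

For (C4), let $w_u$ be the mixture held for $Q_j$ in round $u$, and let $\chi_u=\mathbb I\{k_u\in Q_j\}$. Policies inside inner products are evaluated at $k_u$. Set $\xi_u=\chi_u\langle w_u,\gamma\widehat\ell_u^{\,2}-\widehat\ell_u\rangle$. Since $|\mathcal E|\le e^d$, the standard second-order bound for exponential weights gives
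$$-\sum_u\xi_u\le d/\gamma+\sum_u\chi_u\langle e,\widehat\ell_u\rangle.\tag{4}$$
As $1/\gamma\le\sqrt{KT}$, Lemma 2 gives $\mathbb E_u\big[\chi_u\sum_iw_u(i|k_u)/(P_i+\gamma)\big]\le aL$. Therefore
$$\mathbb E_u\xi_u^2\le\mathbb E_u\big[\chi_u\langle w_u,\widehat\ell_u^{\,2}\rangle\big]\le aL,\qquad\mathbb E_u\xi_u\le-\lambda(w_u)+2\gamma aL.$$
By (3), $\sum_u\xi_u\le-n\lambda(\pi_{m+1})+(3L+1)h$.

Following Neu (2015), the inequality $x/(1+x)\le\log(1+x)$ gives $\exp(\gamma\widehat\ell_i)\le1+\gamma\ell_i\mathbb I\{I\to i\}/P_i$, with $0/0=0$. By convexity, $\mathbb E_u\exp(\gamma\chi_u\langle e,\widehat\ell_u\rangle)\le\exp(\gamma\lambda(e))$. Hence, with probability at least $1-e^{-d}$, all $e\in\mathcal E$ satisfy $\sum_u\chi_u\langle e,\widehat\ell_u\rangle\le n\lambda(e)+2h$. Combining these bounds with (4),
$$y_j-\rho(e,Q_j)=n\lambda(\pi_{m+1})-n\lambda(e)\le(3L+4)h\le b.$$

For (C5), take $n=T$ and $\xi_u=\chi^\sigma_u\langle\bar\pi',\widehat\ell_u-\nu_{k_u}\rangle$. Survivors have $P_i\ge1/(2\alpha_{k_u})$, so $|\mathbb E_u\xi_u|\le2\gamma a$ and $\mathbb E_u\xi_u^2\le3a$. Applying (3) to $\pm\xi_u$ gives $|\sum_{u\le t}\xi_u|\le6h$. The remaining error, from replacing $\ell_{u,I_u}$ by its conditional mean given $k_u$, is a martingale with increments bounded by 1. A union bound over $(\pi',\sigma)$ costs at most $4T|\Pi|e^{-d}=4Te^{-L}$.

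All the failure probabilities sum to $O(TL^2e^{-L})=O(1/T)$. $\square$

From now on, we work on the events of Lemmas 3 and 4.

### B.2. Analysis of one epoch

For $\tau'\ge L$, let $\Theta_j(\tau')$ be the total cost of the audit steps taken on $Q_j$ at a threshold of at least $17\tau'$.

**Lemma 5** *In every epoch, the following hold.*

*(i) $\Theta_j(\tau')\le C\sum_{k\in Q_j}\min\{L\Lambda_k(np_k/\tau'),h\}$ and $W_j(n)\le C\sum_{k\in Q_j}\min\{L\Lambda_k,h\}$.*

*(ii) If $\Theta_j(\tau')\le3D_j/L$, then every $k\in Q_j$ with $N_k2^{-r_k}\ge68\tau'$ is frequent and has $M_k\ge np_k/4$.*

*(iii) $\rho(e,k)\le1360h$ for all $e\in\mathcal E$ and all $k$.*

*Proof.* (i) The audit steps on a frequent $k$ cost at most $C\sqrt{\alpha_kLnp_k}\le Ch$, by (E3), (C1) and $p_k\alpha_k\le a$. Those on a rare $k$ cost at most $\min\{n,17L\}\le5h$. With (E2), this bounds $W_j(n)$.

A step in phase $r$ at a threshold of at least $17\tau'$ requires $N_k\ge17\tau'2^r$. By (C1), $k$ is then frequent and $2^r\le np_k/\tau'$. Now (E2) bounds $\Theta_j(\tau')$.

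(ii) We claim that $\theta_j(n)\le34\tau'$. This is clear if the threshold never reaches $17\tau'$. Otherwise, let $t_0\ge1$ be the first time with $\theta_j(t_0)\ge17\tau'$. All later steps are counted in $\Theta_j(\tau')$. By (C2), the monotonicity of $U_j$, and $1\le b\le D_j/L$,
$$Z_j(n)\le Z_j(t_0-1)+1+\Theta_j(\tau')+2b\le Z_j(t_0-1)+6D_j/L.$$
Since $T^{6/L}<2$, the claim follows.

If $N_k2^{-r_k}\ge68\tau'$, then $k$ is frequent by (C1). Phases and thresholds are nondecreasing, so every visit numbered $v\ge N_k/2$ was a step. Thus $M_k\ge N_k/2\ge np_k/4$.

(iii) A rare $k$ has $\rho(e,k)\le\min\{n,8L\}\le3h$. If $k$ is frequent, then $h\ge L$, and we may take $\tau'=h$. By (i) and (1), $\Theta_j(h)\le CLan/h\le CLh\le b$, so (ii) applies.

The policy $e$ is supported on survivors, hence $\rho(e,k)\le10np_k2^{-r_k}$. If $N_k2^{-r_k}<68h$, this is at most $1360h$. Otherwise $M_k\ge np_k/4$, and (E3) bounds it by $10\sqrt{44\alpha_kLnp_k}\le67h$. $\square$

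Part (iii) says that no single awake set carries much regret, which makes the strata representative. Since $\pi_m$ is, on each awake set, a mixture of the candidates of the preceding epoch, $\rho(\pi_m,k)\le1360\sqrt2\,h\le2000h$. For $m=0$ this bound is trivial. Thus (C6) gives
$$\tfrac12q_jX_m-b\le x_j\le2q_jX_m+b.\tag{5}$$

**Lemma 6** *There is a universal constant $C_1$ such that, in every epoch and stratum:*

*(i) $y_j\le10q_jX_m+6b$. Consequently, $X_{m+1}\le20X_m+12Lb$.*

*(ii) $X_m/2-(y_j+4b)/q_j\le B_{m+1}\le2X_m$.*

*(iii) If $D_j\ge C_1q_j\Phi_m$, then $y_j\le C_1q_j\Phi_m+2b$.*

*(iv) Either $y_j\le C_1q_jF_m+2b$ or $D_j\le2W_j(n)$. The first inequality holds if $D_j\ge C_1q_jF$.*

*(v) $\mathcal W_m\le3B_m+X_m+6L^2b$.*

*Proof.* (i) By (C4) for $e=\bar\pi_m$ and (E1), $y_j\le5x_j+b$. Now use (5), and sum over $j$.

(ii) By (C3) and (5), $Y_j(n)-Y''_j(n)-2b$ lies between $q_jX_m/2-y_j-4b$ and $2q_jX_m$.

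(iii) By Lemma 5(i) and (C6) for $\phi_k/L$, we have $\Theta_j(\tau)\le Cq_j\Phi_m/L+b$. For $C_1$ large, this is at most $3D_j/L$, so Lemma 5(ii) applies with $\tau'=\tau$. Let $\sigma=\min\{n,\lceil68\tau\rceil\}$ and $e=e_{\pi,\sigma}$, and consider $k\in Q_j$.

Suppose first that $N_k2^{-r_k}\ge\sigma$. Since $N_k2^{-r_k}<n$, we have $\sigma\ge68\tau$. Then $k$ is frequent, $M_k\ge np_k/4$, and $2^{r_k}\le np_k/\tau$. By (E1), (E2) and the definition of $\beta$,
$$\rho(e,k)\le5np_k\cdot\frac2{M_k}\sum_{v\le M_k}g_k(v)\le CL\Lambda_k(np_k/\tau).$$

Otherwise $e$ agrees with $\bar\pi$ on $k$, so $\rho(e,k)\le5np_k\Delta_k(\pi)$. Moreover, $\rho(e,k)\le10np_k2^{-r_k}\le20\sigma\le C\tau$ if $k$ is frequent, and $\rho(e,k)\le8L\le8\tau$ if $k$ is rare.

In both cases $\rho(e,k)\le C\phi_k$. With Lemma 5(iii), $\rho(e,k)\le C\min\{\phi_k,h\}$. Then (C6) gives $\rho(e,Q_j)\le Cq_j\Phi_m+b$, and (C4) gives the claim.

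(iv) Suppose that $Z_j(n)\le D_j$, so that the threshold never exceeds $1/T$. We always have $2^{-r_k}\ge1/T$, because reaching a phase $r\ge2$ requires $3L4^{r-1}\le6T$. Hence every visit to $Q_j$ in the audit block is a step.

For frequent $k\in Q_j$, (C1) gives $np_k/2\le M_k\le10np_k$, so $\rho(\bar\beta,k)\le20f_k$. For rare $k$, trivially $\rho(\bar\beta,k)\le f_k$. Since $\bar\beta=e_{\pi,0}\in\mathcal E$, Lemma 5(iii), (C6) and (C4) give the first inequality.

If instead $Z_j(n)>D_j$, then (C2) gives $W_j(n)\ge D_j-b\ge D_j/2$. Finally, (C2), Lemma 5(i) and (C6) give $Z_j(n)\le W_j(n)+b\le Cq_jF+2b$. For $C_1$ large, this is at most $D_j$ whenever $D_j\ge C_1q_jF$.

(v) Let $t$ be the last audit round with a step on $Q_j$, if there is one. Its threshold is less than $T$, so $Z_j(t-1)<3D_j$. By (C2), $W_j(n)\le3D_j+x_j+2b+1$. Sum over $j$. $\square$

The next lemma shows that the audit detects any regret exceeding our targets.

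**Lemma 7** *In every epoch,*
$$X_m\le2B_{m+1}+C(\Phi_m+b_m)\qquad\text{and}\qquad X_m\le2B_{m+1}+C(F_m+F/L+b_m).$$

*Proof.* Let $(\Theta,\psi)$ be either $(C_1\Phi_m,C_1\Phi_m)$ or $(C_1F,C_1F_m)$. By Lemma 6(iii) and (iv), every stratum with $q_j\Theta\le Lb$ satisfies $y_j\le q_j\psi+2b$.

If there is no such stratum, then $\Theta/L>b/q_J\ge T\ge X_m$, and the claim holds. Otherwise take the smallest such $j$, for which $b/q_j\le2b+2\Theta/L$. Lemma 6(ii) gives
$$B_{m+1}\ge X_m/2-\psi-6b/q_j\ge X_m/2-\psi-12(b+\Theta/L).\qquad\square$$

### B.3. Regret bounds

*Proof.* [Theorem 2] The constant $c_0$ is now fixed. The expected regret of Stage 1 is the expected total cost of its steps. In epoch $m$, the expected regrets of the reference, audit and learning blocks are at most the expectations of $X_m$, $X_m+\mathcal W_m$ and $X_{m+1}/2$, respectively. Hence
$$R_T\le\mathbb E\Big[\sum_{u\in\text{Stage 1}}g_u+\mathbb I\{\text{Stage 2 starts}\}\Big(3\sum_{m\le\bar m+1}X_m+\sum_{m\le\bar m}\mathcal W_m\Big)\Big].\tag{6}$$
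The random variable in (6) is always $O(T)$, so the failure events contribute $O(1)$. This is absorbed in both bounds, since $F=0$ implies $R_T=0$, and otherwise $F\ge L$. We also use $X_0\le1$, $X_1\le2$ and $\sum_{m\le\bar m}b_m\le Cb(T)$.

**Bound (a).** By (E2), Stage 1 costs at most $CF$, and $\sum_m\mathcal W_m\le CF$. If Stage 2 starts, the stopping rule and (C5) show that Stage 1 has cost at least $2Lb(T)-b(T)$. In that case,
$$Lb(T)\le CF.\tag{7}$$

Each step number $v$ lies in the window defining $f_k$ for at most six epochs. The epochs in which $k$ is rare contribute at most $16L\,\mathbb I\{\Lambda_k>0\}\le16L\Lambda_k$ to the sum of the $f_k$. So (E2) gives $\sum_mF_m\le CF$.

Let $m<\bar m$. By Lemma 7 and Lemma 6(i),
$$X_{m+1}\le40B_{m+1}+C(F_m+F/L+Lb_m).$$
Consider a stratum of epoch $m+1$. By Lemma 6(iv), either $y_j\le C_1q_jF_{m+1}+2b_{m+1}$, or $q_jB_{m+1}\le D_j\le2W_j(n)$. In the second case, Lemma 6(i) and the last display give
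$$y_j\le800W_j(n)+Cq_j(F_m+F/L+Lb_m)+6b_{m+1}.$$
Summing over the strata,
$$X_{m+2}\le C\big(F_m+F_{m+1}+\mathcal W_{m+1}+F/L+Lb_{m+1}\big).$$
There are at most $L$ epochs, so $\sum_mX_m\le C(F+Lb(T))\le CF$ by (7). With (6), this proves (a).

**Bound (b), Stage 1.** Let $\sigma=\min\{T,\lceil17\tau\rceil\}$, and let $N_k$ count the visits to $k$ in the first $T$ rounds. A step with $\chi_u^\sigma=0$ has $T>v2^{-r}\ge\sigma$, so $\sigma\ge17\tau$. By (C1), its phase satisfies $2^r\le Tp_k/\tau$. By (E2), these steps cost at most $CL\sum_k\Lambda_k(Tp_k/\tau)$ in total.

The increments of $H_t$ are at most 1, so $H_t(\pi,\sigma)\le2Lb(T)+1$ throughout Stage 1. By (C5), the other steps cost at most
$$2Lb(T)+1+b(T)+\sum_u\chi_u^\sigma\Delta_{k_u}(\bar\pi).$$
By (E1), step $v$ of routine $k$ contributes at most $\min\{5\Delta_k(\pi),10\sigma/v\}$ to the last sum. That sum is thus at most $C\sum_k\min\{N_k\Delta_k(\pi),L\tau\}$. By Jensen's inequality, the expectation of this bound is at most $C\sum_k\min\{Tp_k\Delta_k(\pi),L\tau\}$.

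**Bound (b), Stage 2.** We claim that, for $m<\bar m$,
$$X_{m+2}\le C(\Phi_{m+1}+Lb_{m+1}).\tag{8}$$
If $B_{m+1}\ge C_1\Phi_{m+1}$, then Lemma 6(iii) applies to every stratum of epoch $m+1$, and (8) follows by summation. Otherwise, Lemma 7 gives $X_m\le C(\Phi_{m+1}+b_m)$, and (8) follows from two applications of Lemma 6(i).

By Lemma 6(ii) and (v), $\sum_m\mathcal W_m\le7\sum_mX_m+CL^2b(T)$. Stage 2 therefore contributes at most $C\sum_m\Phi_m+CL^2b(T)$ to (6). Finally, $L^2b(T)=c_0L^3\sqrt{adT}$ and
$$\sum_{m\le\bar m}\Phi_m\le\sum_k\min\{2Tp_k\Delta_k(\pi),L\tau\}+L^3\sum_k\Lambda_k(Tp_k/\tau).$$
This proves (b) for the fixed pair $(\pi,\tau)$. The algorithm does not depend on this pair, so (b) holds for all of them. $\square$

*Proof.* [Corollary 1] If $S=\emptyset$, take $\tau>\max\{T,L\}$ in (b), so that the second sum vanishes. If $|S|>aT$, the claim follows from $R_T\le T$. Otherwise take $\tau=L\sqrt{aT/|S|}\ge L$. The sets in $S$ contribute at most $|S|L\tau=L^2\sqrt{a|S|T}$ to the first sum. By (1), the second term of (b) is at most $2L^3aT/\tau=2L^2\sqrt{a|S|T}$. For rankings, $d\le L+K\log K$. $\square$

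## C. Lower bounds on generalized sleeping regret

Both lower bounds follow from one change of measure. Fix $\delta\in(0,1/4]$ and a group $S$ of $w$ awake sets of $\mathcal F(\alpha,p)$. Fix the loss distributions outside $S$ arbitrarily. On $S$, the core losses are independent Bernoulli variables.

- Under the *null*, expert 1 has mean $1/2$ and the other core experts have mean $1/2+\delta$.
- The *alternative* $(k,i)$, for $k\in S$ and a core expert $i\ne1$, changes the mean of $i$ on $\mathtt A_k$ to $1/2-\delta$.

Let $R^0$ and $R^{k,i}$ be the corresponding expected regrets in the rounds with $k_t\in S$. Let $\bar R$ be the average of $R^{k,i}$ over the $w(\alpha-1)$ alternatives.

**Lemma 8** *Every algorithm satisfies*
$$R^0+\bar R\ge\frac{\delta T}{2p}\exp\Big(-\frac{9\delta R^0}{w(\alpha-1)}\Big).\tag{9}$$
*In particular, for $\delta=\frac14\min\{1,\sqrt{w\alpha p/T}\}$,*
$$R^0+\bar R=\Omega\big(\min\{T/p,\sqrt{w\alpha T/p}\}\big).\tag{10}$$

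*Proof.* Let $n_{k,i}$ be the expected number of plays of $i$ on $\mathtt A_k$ under the null, so that $\delta\sum_{k,i}n_{k,i}\le R^0$. A core expert is observed only when played. By the chain rule, the relative entropy from the null to the alternative $(k,i)$, for the history up to any round, is at most
$$n_{k,i}\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\le9\delta^2n_{k,i}.$$
The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Since $k_t$ is independent of the history,
$$\mathbb P_0[I_t\ne1\mid k_t=k]+\mathbb P_{k,i}[I_t=1\mid k_t=k]\ge\tfrac12e^{-9\delta^2n_{k,i}}.$$
Each of these events incurs a gap of at least $\delta$ under its own law. Multiplying by $\delta/p$ and summing over $t$ gives $R^0+R^{k,i}\ge\frac{\delta T}{2p}e^{-9\delta^2n_{k,i}}$. Averaging over $(k,i)$ and applying Jensen's inequality proves (9).

By (9), either $R^0\ge w(\alpha-1)/(9\delta)$ or $R^0+\bar R\ge\delta T/(2ep)$. Substituting the value of $\delta$ proves (10). $\square$

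*Proof.* [Theorem 1] For a separable algorithm, the regret on an awake set does not depend on the loss distributions of the other sets. Apply (10) with $w=1$ to every awake set.

Draw an instance as follows. With probability $1/2$, use the null on all awake sets. Otherwise, draw one core expert $i\ne1$ uniformly, and use the alternative $(k,i)$ on every set $k$. In each of these instances, the losses are independent of the awake sets. The average regret is $\Omega(p\min\{T/p,\sqrt{\alpha T/p}\})$, so some instance attains this bound. If $\alpha p\ge T$, then $\delta=1/4$ and all positive gaps are at least $1/4$. $\square$

*Proof.* [Theorem 3] (i) Form $s$ disjoint groups of $w=\lfloor p/s\rfloor\ge p/(2s)$ awake sets, and use the null on the remaining sets. Independently for each group, use the null with probability $1/2$, and a uniformly drawn alternative otherwise. Expert 1 is then suboptimal on at most $s$ sets. Conditionally on the choices for the other groups, (10) shows that each group contributes $\Omega(\min\{T/p,\sqrt{\alpha T/s}\})$ to the average regret. Sum over the $s$ groups.

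(ii) Apply (9) with $w=p$ and $\delta=1/4$. By assumption, its left side is at most $2A\alpha p$. Therefore
$$\exp\Big(\frac{9R^0}{4p(\alpha-1)}\Big)\ge\frac{T}{16A\alpha p^2}\ge e,$$
and $R^0\ge\frac49p(\alpha-1)\ge\frac29\alpha p$. Under the null, the losses are independent of the awake sets. $\square$
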